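\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\title[Scaling limits of minimal-rejection processes]{Non-universality of the Langevin diffusion without detailed balance: scaling limits of minimal-rejection processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among the accept-reject rules that make a proposal reversible with respect to a target $\mu$, the Metropolis-Hastings rule rejects least, and its small-step limit is the Langevin diffusion. We find the scaling limit of the rules that reject least when $\mu$ is only required to be invariant. We work in fixed dimension $d\geq 2$, with a $C^2$ potential satisfying polynomial growth conditions and an absolutely continuous initial law. The proposal is a rotation-invariant random walk with a continuous positive density, whose tail is either a power law of index $p\in(2,\infty)$ or of Gumbel type ($p=\infty$, which includes the Gaussian). We prove that every family of optimal processes converges weakly to a diffusion that depends on the normalized proposal only through $p$. For finite $p$ its drift is given by a weighted $p$-Laplace equation. For $p=\infty$ it is given by the Monge-Kantorovich transport between the positive and negative parts of $\Delta\mu$. If the potential has isolated critical points and is not radial, these diffusions are pairwise distinct and non-reversible, so none is the Langevin diffusion. We also construct planar targets along which the Langevin spectral gap tends to zero, while the limit for $p=\infty$ reaches equilibrium at a fixed exponential rate.
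\end{abstract}

\maketitle

\section{Introduction}

Two classical facts single out the Metropolis-Hastings (MH) algorithm. The first is extremal: MH has the smallest rejection rate compatible with detailed balance \cite{Pe73}, and Billera and Diaconis \cite{BD01} identified it as an $L^1$ projection of the proposal onto the reversible chains. The second, due to Gelfand and Mitter \cite{GM91}, is that MH with small Gaussian steps converges to the Langevin diffusion. Choi \cite{Choi19} brought the two together. He showed that a whole segment of generators, running from the classical MH generator $M_1$ to a second one $M_2$, consists of $L^1$ projections, and that all of them have the same Langevin limit. Livingstone, Vasdekis and Zanella \cite{LVZ25} have since obtained the diffusion limit for locally balanced jump processes.

All these processes are reversible, whereas a sampler only has to leave its target invariant. Dropping detailed balance is known to reduce rejections. Suwa and Todo \cite{ST10} minimized the rejection rate for a finite list of candidate states, and Gillis and Van Dooren \cite{GVD23} computed $\ell^1$ projections onto the stochastic matrices with a given stationary law by linear programming. Bierkens \cite{Bi16} constructed non-reversible acceptance rules with a prescribed vorticity. The results of \cite{Choi19} raise a question that these works leave open. Is the Langevin limit a consequence of $L^1$ minimality, or of detailed balance? If it is the latter, what is the limit of the accept-reject process that is closest to the proposal?

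We answer both questions for rotation-invariant random walk proposals on $\R^d$, $d\geq2$, with power-law or Gumbel-type tails, and for $C^2$ potentials of polynomial growth (Assumptions \ref{a:U} and \ref{a:q}). Theorem \ref{thm:threshold} shows that the optimal rules are threshold rules. Our main result, Theorem \ref{thm:main}, shows that from an absolutely continuous initial law the optimal processes converge to a diffusion. Its drift has the least $L^{p/(p-1)}(\mu)$ norm among all drifts that preserve $\mu$, where $p\in(2,\infty]$ is the tail index of the proposal. The Langevin drift corresponds to $p=2$. The Gaussian proposal lies at the opposite end, and its limit drifts along the straight rays of an optimal transport problem. For potentials with isolated critical points, Theorem \ref{thm:rigid} shows that two of these drifts agree only when the target is radial. Theorem \ref{thm:fast} gives planar examples in which the new limit is faster than the Langevin diffusion by an unbounded factor. To our knowledge, no scaling limit of such optimal processes has appeared in the literature.

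The Gaussian case is the hardest. To leading order the cost of a drift is its $L^1$ norm, which allows the drift to concentrate on thin tubes and therefore does not control the process. We obtain uniform integrability from the second-order term, which is smaller only by a logarithmic factor. This requires exactly invariant competitors that are accurate to that order. The other tools are borrowed: the theory of the transport density \cite{EG99,FM02,DP02,Sa09}, de Haan's $\Pi$-variation \cite{dHF06}, compactness for nonlocal energies in the style of \cite{BBM01}, and the resolvent method of Kipnis and Varadhan \cite{KV86}.

Section \ref{sec:prelim} defines the optimal rules, describes their structure and collects what we need from optimal transport. The main results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exact accept-reject generators}

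Let $(\mathcal X,\nu)$ be a $\sigma$-finite measure space and $\mu>0$ a probability density on it. We use the same symbol for a density and its measure. Let $Q$ be the generator of a jump process with jump density $Q(x,y)>0$ and $\sup_x\int Q(x,y)\,\nu(dy)<\infty$. We write $J(dx,dy)=\mu(x)Q(x,y)\,\nu(dx)\nu(dy)$.

\begin{definition}[Exact and optimal rules]
A \emph{rule} is a measurable function $r:\mathcal X^2\to[0,1]$, the probability of rejecting a proposed jump. Its generator and its rejection rate are
\[
M^rf(x)=\int (f(y)-f(x))(1-r(x,y))Q(x,y)\,\nu(dy),\qquad \rho(r)=\int r\,dJ .
\]
The rule is \emph{exact} if $\int M^rf\,d\mu=0$ for all bounded measurable $f$, that is, if $\mu$ is invariant. It is \emph{optimal} if it minimizes $\rho$ among the exact rules.
\end{definition}

The MH generator $M_1$ comes from the exact rule $r(x,y)=\bigl(1-\frac{\mu(y)Q(y,x)}{\mu(x)Q(x,y)}\bigr)_+$.

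\subsection{Geometric interpretation of the optimal rules}

Nothing is lost by taking $r=0$ on the diagonal. Then $\rho(r)$ is the distance
\[
d_\mu(Q,M^r)=\int_{x\ne y}\mu(x)\,|Q(x,y)-M^r(x,y)|\,\nu(dx)\nu(dy)
\]
of \cite{BD01,Choi19}. An optimal generator is thus a $d_\mu$-projection of $Q$ onto the $\mu$-invariant generators whose rates do not exceed those of $Q$. The next result is linear programming duality for this projection.

\begin{theorem}\label{thm:threshold}
Optimal rules exist. There is a measurable $\psi:\mathcal X\to\R$ such that every optimal rule satisfies, $J$-almost everywhere,
\[
r(x,y)=1\ \text{ if }\psi(y)-\psi(x)>1,\qquad r(x,y)=0\ \text{ if }\psi(y)-\psi(x)<1 .
\]
If $Q$ is symmetric and $\mu$ has more than two essential values, the MH rule is not optimal.
\end{theorem}

\begin{proof}
Write $D\psi(x,y)=\psi(y)-\psi(x)$. The rules form a convex weak$^*$ compact subset of $L^\infty(J)$, and the exact rules form a nonempty closed subset of it. So the minimum $\rho_*$ is attained. By the minimax theorem, with $\psi$ ranging over bounded functions,
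\[
\rho_*=\min_{0\le r\le 1}\sup_\psi\int\bigl[r+(1-r)D\psi\bigr]dJ=\sup_\psi\int\min\{1,D\psi\}\,dJ .
\]
Along a maximizing sequence $\psi_n$, the integrals $\int(D\psi_n)_-\,dJ$ are bounded. Let $J'$ be the minimum of $J$ and its transpose. It is equivalent to $J$, and $D\psi_n$ is bounded in $L^1(J')$ by antisymmetry. By Koml\'os' theorem \cite{Ko67}, the Ces\`aro means of a subsequence converge a.e.\ to a finite limit. They are still maximizing by concavity, so we may assume that $D\psi_n$ converges a.e. By Fubini's theorem there is $x_0$ such that $\psi=\lim(\psi_n-\psi_n(x_0))$ exists $\nu$-a.e.

If $r$ is optimal, the nonnegative functions $r+(1-r)D\psi_n-\min\{1,D\psi_n\}$ have integrals tending to $0$. Fatou's lemma gives $r+(1-r)D\psi=\min\{1,D\psi\}$ a.e., which is the threshold property.

For symmetric $Q$, the MH rule lies in $(0,1)$ whenever $\mu(y)<\mu(x)$. If it is optimal, then $D\psi=1$ for almost all such pairs. The triples with $\mu(x)>\mu(y)>\mu(z)$ must then be null, since $D\psi(x,z)=D\psi(x,y)+D\psi(y,z)$.
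\end{proof}

Apart from ties, this is the threshold accepting heuristic of Dueck and Scheuer \cite{DS90}, applied to a dual potential $\psi$ in place of the energy.

\subsection{Minimal flows}

From now on $\mathcal X=\R^d$ with $d\ge2$, and $B_R$ is the closed ball of radius $R$ about $0$. Let $\pi$ be a coupling that is optimal for the cost $|x-y|$. Its \emph{transport density} is the measure $\sigma_\pi=\int\mathcal H^1|_{[x,y]}\,\pi(dx,dy)$, where $\mathcal H^1$ is length. We use two known results.
\begin{itemize}
\item[(T1)] If both marginals of $\pi$ are supported in $B_R$ and have densities at most $K$, then $\sigma_\pi$ has a density at most $C_dKR$. See \cite{DP02,Sa09}; the dependence on $K$ and $R$ follows by scaling.
\item[(T2)] Suppose that a vector measure $m$ and its divergence are finite measures. Then $m=m'+m''$, where $|m|=|m'|+|m''|$, $\dv m'=0$, and $|m''|$ is a mixture of the length measures of oriented curves. Their starting points and end points are distributed as $(\dv m)_+$ and $(\dv m)_-$. See Smirnov \cite[Theorem C]{Sm94}.
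\end{itemize}
For compactly supported data the following lemma is classical \cite{EG99,FM02,DP02}. We need it on the whole space.

\begin{lemma}\label{lem:flow}
Let $\int f=0$ and $|f(x)|\le Ke^{-k|x|^\beta}$, where $K,k,\beta>0$. Among the fields $m\in L^1(\R^d;\R^d)$ with $-\dv m=f$, exactly one minimizes $\int|m|$. A field in this class is the minimizer if and only if $m=|m|\nabla u$ for some $1$-Lipschitz $u$, and then $\int|m|=\int uf$. For the minimizer, $|m|$ is the transport density from $f_-$ to $f_+$, and
\begin{equation}\label{eq:L2}
\int|m|^2e^{k|x|^\beta/4}\,dx\le C(K,k,\beta,d).
\end{equation}
If $f$ vanishes outside $B_R$, then so does $m$, and $|m|\le C_dKR$.
\end{lemma}

\begin{proof}
By truncation, cut-off and mollification, $\int m\cdot\nabla u=\int uf$ for every Lipschitz $u$ and every $m$ in the class. For $1$-Lipschitz $u$ this gives $\int|m|\ge\int uf$, with equality exactly when $m=|m|\nabla u$.

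Kantorovich duality provides a $1$-Lipschitz $u$ such that $u(y)-u(x)=|y-x|$ almost surely under every optimal coupling $\pi$ of $f_-$ and $f_+$. The marginals are absolutely continuous and mutually singular. Hence, for $\pi$-a.e.\ pair, $x\neq y$ and $u$ is differentiable at both points, which forces $\nabla u(x)=\nabla u(y)=(y-x)/|y-x|$. For $\varphi\in C_c(\R^d)$ put $A(x)=\int_0^\infty\varphi(x-t\nabla u(x))\,dt$ where $|\nabla u(x)|=1$, and $A(x)=0$ elsewhere. This function is bounded, and
\[
\int\varphi\,d\sigma_\pi=\int(A(y)-A(x))\,d\pi=\int Af .
\]
So $\sigma=\sigma_\pi$ does not depend on $\pi$.

Restrict $\pi$ to $\{n-1\le\max(|x|,|y|)<n\}$. The restriction is optimal between its own marginals. Its transport density $\sigma_n$ is supported in $B_n$, is at most $C_dKn$ by (T1), and has mass at most $2n\int_{|x|\ge n-1}|f|\le Ce^{-kn^\beta/2}$. Therefore $\sum_n\|\sigma_ne^{k|x|^\beta/8}\|_{L^2}\le C$. The field
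\[
m=\int\frac{y-x}{|y-x|}\,\mathcal H^1|_{[x,y]}\,d\pi
\]
satisfies $-\dv m=f$ and $|m|\le\sigma$, while $\int\sigma=\int uf$. It is thus a minimizer, $|m|=\sigma$, and the stated bounds hold.

Let $\hat m$ be any minimizer, so that $\hat m=|\hat m|\nabla u$. In (T2), minimality forces $\hat m'=0$. The total length of the curves is then $\int uf$, which is also the total increment of $u$ along them. So they are segments and their endpoints form an optimal coupling. Hence $|\hat m|=\sigma$ and $\hat m=m$.
\end{proof}

\section{Main results: scaling limits of optimal random walk processes}\label{sec:main}

The target is a probability density $\mu=e^{-U}$ on $\R^d$, $d\ge2$. The temperature and the normalizing constant are absorbed into $U$.

\begin{assumption}\label{a:U}
$U\in C^2(\R^d)$, and there are $\beta,c_0,C_0>0$ such that
\[
c_0|x|^\beta-C_0\le U(x)\le C_0(1+|x|^\beta),\qquad |\nabla U(x)|+|\nabla^2U(x)|\le C_0(1+|x|)^{C_0}.
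\]
\end{assumption}

This allows Gaussian targets, their finite mixtures and quartic multi-well potentials. The proposal $Q_\epsilon$ jumps at rate one from $x$ to $x+\sqrt\epsilon Z$.

\begin{assumption}\label{a:q}
$Z$ has a continuous, strictly positive, radial density $q$, and $\E Z_1^2=1$. One of the following holds, and defines the \emph{tail index} $p$.
\begin{itemize}
\item[(i)] $2<p<\infty$, and $|z|^{d+p}q(z)$ has a finite positive limit as $|z|\to\infty$.
\item[(ii)] $p=\infty$, and $Z_1$ is in the Gumbel domain of attraction: for some positive function $\ell$ and all $t\in\R$, we have $\PP(Z_1>a+t\ell(a))/\PP(Z_1>a)\to e^{-t}$ as $a\to\infty$.
\end{itemize}
\end{assumption}

The normalized Student law with $p$ degrees of freedom satisfies (i), and the Gaussian law satisfies (ii). Throughout, $\gamma=1/(p-1)\in[0,1)$.

The drifts that formally preserve $\mu$ under $dX=b(X)\,dt+dW$ are
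\[
\mathcal B(\mu)=\bigl\{b\in L^1(\mu;\R^d):\ \dv(\mu b)=\tfrac12\Delta\mu\ \text{ in distributions}\bigr\}.
\]
This set contains the Langevin drift, which we denote by $b_2=-\frac12\nabla U$. Let
\begin{equation}\label{eq:Ip}
I_p=\inf_{b\in\mathcal B(\mu)}\int|b|^{1+\gamma}\,d\mu .
\end{equation}

\begin{proposition}[The limiting drifts]\label{prop:bp}
Under Assumption \ref{a:U}, for each $p\in(2,\infty]$ problem \eqref{eq:Ip} has a unique minimizer $b_p$, and $b_p\in L^2_{\rm loc}$. If $p<\infty$, then $b_p=|\nabla u|^{p-2}\nabla u$, where $u\in C^1(\R^d)$ solves
\begin{equation}\label{eq:plap}
\dv\bigl(\mu|\nabla u|^{p-2}\nabla u\bigr)=\tfrac12\Delta\mu .
\end{equation}
If $p=\infty$, then $b_\infty=(\sigma/\mu)\nabla u$, where $\sigma$ and $u$ are the transport density and a Kantorovich potential for the transport of $\frac12(\Delta\mu)_+$ to $\frac12(\Delta\mu)_-$. In this case $I_\infty=-\frac12\int u\,\Delta\mu$ is the transport cost.
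\end{proposition}

\begin{proof}
For $p=\infty$, apply Lemma \ref{lem:flow} to $f=-\frac12\Delta\mu$. For $p<\infty$, existence and uniqueness follow from reflexivity and strict convexity. Varying $b_p$ by $j/\mu$, with $j\in C_c^\infty$ divergence-free, gives $\int|b_p|^{\gamma-1}b_p\cdot j\,dx=0$. Hence $|b_p|^{\gamma-1}b_p=\nabla u$ for some $u\in W^{1,p}_{\rm loc}$, which solves \eqref{eq:plap}. Weak solutions of a $p$-Laplace equation with a positive $C^1$ weight and a locally bounded right-hand side are locally bounded \cite{Se64} and have locally H\"older gradients \cite{To84}.
\end{proof}

The rejection rate will be expressed through one function of the proposal. The truncated mean $T(a)=\E[Z_1;Z_1>a]$ decreases continuously and strictly on $[0,\infty)$, from $v_*=\E(Z_1)_+$ to $0$. Let $a(v)$ be its inverse, and set
\[
\Psi(v)=\PP(Z_1>a(v))\quad(0<v\le v_*),\qquad\Psi(0)=0 .
\]
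We write $\Rightarrow$ for weak convergence in the Skorohod space $D([0,\infty),\R^d)$.

\begin{theorem}[Scaling limit of the optimal processes]\label{thm:main}
Suppose that Assumptions \ref{a:U} and \ref{a:q} hold. For each $\epsilon>0$, let $X^\epsilon$ be the jump process of any optimal rule for $(Q_\epsilon,\mu)$. Let its initial law be absolutely continuous and independent of $\epsilon$. Then
\[
X^\epsilon(\cdot/\epsilon)\Rightarrow X(\cdot)\qquad\text{as }\epsilon\to0,
\]
where $X$ has the same initial law and is a non-explosive weak solution of
\begin{equation}\label{eq:sde}
dX(t)=b_p(X(t))\,dt+dW(t).
\end{equation}
It is unique in law among the solutions with $\int_0^t|b_p(X(s))|^2ds<\infty$ a.s.\ for all $t$, and it leaves $\mu$ invariant. The minimal rejection rate is $(I_p+o(1))\Psi(\sqrt\epsilon)$.
\end{theorem}

\begin{rk}
The MH rule has rejection rate $(v_*+o(1))\sqrt\epsilon\int|\nabla\mu|$. Its rescaled drift tends to $b_2$ in $L^1(\mu)$, so Lemma \ref{lem:process} below recovers its Langevin limit. By comparison, $\Psi(\sqrt\epsilon)\sim\sqrt{\epsilon/\log(1/\epsilon)}$ for the Gaussian proposal, and $\Psi(\sqrt\epsilon)$ is of order $\epsilon^{p/(2p-2)}$ for finite $p$.
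\end{rk}

The limit is therefore universal within each tail class. The next result shows that, for non-radial targets with isolated critical points, different classes have different limits.

\begin{theorem}[When the limits coincide]\label{thm:rigid}
Suppose that Assumption \ref{a:U} holds. If $U$ is radial about some point, then $b_p=b_2$ for all $p\in(2,\infty]$. If $U$ is not radial about any point and its critical points are isolated, then the drifts $b_p$, $2\le p\le\infty$, are pairwise distinct, and the stationary solution of \eqref{eq:sde} is non-reversible for every $p>2$.
\end{theorem}

In particular, a Gaussian proposal and a Gaussian target with unequal variances already give a limit that is not Langevin. Regular perturbations of the Langevin drift that preserve $\mu$ are known to speed up convergence \cite{HHS05}. The one selected by minimizing rejections can remove a metastable barrier altogether.

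\begin{theorem}[An unbounded gain over the Langevin diffusion]\label{thm:fast}
There are smooth positive densities $(\mu_\zeta)_{0<\zeta\le1}$ on $\R^2$, each satisfying Assumption \ref{a:U}, and constants $c,C>0$ independent of $\zeta$, with the following properties. The Langevin diffusion for $\mu_\zeta$ has spectral gap at most $C\zeta$. The drift $b_\infty$ for $\mu_\zeta$ is smooth, and the transition kernel of \eqref{eq:sde} with $p=\infty$ satisfies
\[
\|P_t(x,\cdot)-\mu_\zeta\|_{\rm TV}\le C(1+|x|^2)e^{-ct},\qquad x\in\R^2,\ t\ge0 .
\]
\end{theorem}

\begin{rk}
Theorem \ref{thm:fast} compares the limiting diffusions, so $\epsilon\to0$ is taken before $\zeta\to0$. The optimal rule depends on the whole target, and we do not claim that it is cheap to compute. Proposals with bounded support and the single-coordinate proposal of \cite{GM91,Choi19} fall outside Assumption \ref{a:q}.
\end{rk}

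\section{Proofs of main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $h=\sqrt\epsilon$ and write a rule as $r(x,z)$, the proposed point being $x+hz$. Let $Y\sim\mu$ be independent of $Z$, and let $Df(x,z)=f(x+hz)-f(x)$. Inside expectations, $r$ and $Df$ are evaluated at $(Y,Z)$. Thus $\rho(r)=\E r$, and exactness reads
\begin{equation}\label{eq:exact}
\E[r\,Df]=\E[Df].
\end{equation}
It suffices to check \eqref{eq:exact} for $f\in C_c^\infty$, and it then holds for all bounded and all Lipschitz $f$. The \emph{drift} of a rule is
\[
b^h(x)=-h^{-1}\E[Z\,r(x,Z)].
\]
We denote the minimal rejection rate by $\rho_h$. Comparison with the MH rule gives $\rho_h\le h\,\E|Z|\int|\nabla\mu|$. We fix a smooth radial probability density $\eta$ supported in $B_1$ and put $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$. Constants $c,C$ do not depend on $h$.

The proof uses four lemmas, which are proved in Sections \ref{s:l1}--\ref{s:l4}. The first shows that $\Psi$ is the least cost of producing a given mean displacement, and expands it.

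\begin{lemma}\label{lem:psi}
\begin{itemize}
\item[(a)] Every rule satisfies $h|b^h|\le v_*$ and $\rho(r)\ge\int\Psi(h|b^h|)\,d\mu$.
\item[(b)] $\Psi'(v)=1/a(v)$ and $\Psi(v)\le Cv^{1+\gamma}$. If $p<\infty$, then $a(v)\sim c_1v^{-\gamma}$ and $\Psi(v)\sim c_2v^{1+\gamma}$ as $v\to0$, with $c_1,c_2>0$.
\item[(c)] Let $p=\infty$. Then $Z$ has all moments. The function $\omega(h)=\Psi'(2h)-\Psi'(h)$ satisfies $\omega(h)=h^{o(1)}$ and $\omega(h)=o(\Psi'(h))$. Define $\Phi_h$ on $[0,v_*/h]$ by
\[
\Psi(ht)=h\Psi'(h)\,t+h\omega(h)\Phi_h(t).
\]
For each $\theta>0$ there are $v_0,C_\theta>0$ such that $\Phi_h(t)\le C_\theta t^{1+\theta}$ when $h,ht\le v_0$. There is $C$ such that, for each $N>1$ and all small enough $h$,
\begin{equation}\label{eq:super}
\Phi_h(t)\ge-C+\tfrac14(\log_2N)\,t\,\1_{\{t\ge2N\}} .
\end{equation}
\end{itemize}
\end{lemma}

The second says that the drift of an exact rule almost belongs to $\mathcal B(\mu)$.

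\begin{lemma}\label{lem:constraint}
Let $\alpha\in(0,1]$ with $\E|Z|^{2+\alpha}<\infty$. For exact rules with $\rho(r)=O(h)$, we have $\E[r|Z|^2]\le Ch^{\alpha/3}$ and
\[
\Bigl|\int\bigl(b^h\cdot\nabla f+\tfrac12\Delta f\bigr)d\mu\Bigr|\le Ch^{\alpha/3}\bigl(\|\nabla^2f\|_\infty+\|\nabla^3f\|_\infty\bigr)
\]
for all smooth $f$ with bounded derivatives of orders one to three.
\end{lemma}

The third is a converse. It produces exact rules from elements of $\mathcal B(\mu)$, with a polynomially small relative loss.

\begin{lemma}\label{lem:build}
Let $\kappa=(1-\gamma)/30$ and $R=(\log\frac1h)^{2/\beta}$. There is $h_0>0$ such that, for $h<h_0$ and every divergence-free field $j$ supported in $B_R$ with $|j|\le h^{-\kappa}\mu$,
\[
\rho_h\le\int_{B_R}\Psi\bigl(h|b_2+j/\mu|\bigr)\,d\mu+h^{1+\gamma+\kappa}.
\]
\end{lemma}

The last passes from drifts to processes.

\begin{lemma}\label{lem:process}
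Consider exact rules along a sequence $h\to0$. Suppose that $\rho(r)=O(h)$ and that $b^h\to b$ weakly in $L^1(\mu)$, where $b\in L^2_{\rm loc}$. Then the assertions of Theorem \ref{thm:main} about the processes hold along this sequence, with $b$ in place of $b_p$.
\end{lemma}

Now take optimal rules along an arbitrary sequence $h\to0$. By Lemma \ref{lem:process}, it remains to show that $b^h\to b_p$ weakly in $L^1(\mu)$ and that $\rho_h/\Psi(h)\to I_p$. By Lemma \ref{lem:constraint}, every weak limit point of $b^h$ lies in $\mathcal B(\mu)$.

\medskip\noindent\emph{The case $p<\infty$.}
The drifts $b_2+j/\mu$, with $j\in C_c^\infty$ divergence-free, are dense in $\mathcal B(\mu)\cap L^{1+\gamma}(\mu)$. Indeed, suppose that $\xi\in L^p(\mu)$ satisfies $\int\xi\cdot j\,dx=0$ for all such $j$. Then $\xi=\nabla u$ with $u\in W^{1,p}_{\rm loc}$. Truncating, cutting off and mollifying $u$ shows that $\xi$ is an $L^p(\mu)$ limit of gradients of test functions. So $\int\xi\cdot(b-b_2)\,d\mu=0$ for every $b\in\mathcal B(\mu)\cap L^{1+\gamma}(\mu)$, and density follows from the Hahn-Banach theorem.

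Lemmas \ref{lem:build} and \ref{lem:psi}(b), with dominated convergence, now give $\limsup\rho_h/\Psi(h)\le I_p$. Since $\Psi(v)\ge cv^{1+\gamma}$ on $[0,v_*]$, Lemma \ref{lem:psi}(a) shows that $b^h$ is bounded in $L^{1+\gamma}(\mu)$. Let $b$ be the weak limit of a subsequence. The fields $\hat b^h=b^h\1_{\{|b^h|\le h^{-1/2}\}}$ have the same weak limit, and $\rho_h/\Psi(h)\ge(1-o(1))\int|\hat b^h|^{1+\gamma}d\mu$. Along the subsequence,
\[
I_p\le\int|b|^{1+\gamma}d\mu\le\liminf\rho_h/\Psi(h)\le\limsup\rho_h/\Psi(h)\le I_p .
\]
Thus $b=b_p$, and both claims follow.

\medskip\noindent\emph{The case $p=\infty$.}
Let $u$ be the Kantorovich potential of Proposition \ref{prop:bp}. Apply Lemma \ref{lem:constraint} with $\alpha=1$ to $f=u*\eta_\delta$, where $\delta=h^{1/9}$. We have $|\nabla f|\le1$, $|f-u|\le\delta$ and $|\nabla^2f|+|\nabla^3f|\le C\delta^{-2}$. Hence
\begin{equation}\label{eq:lower}
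\int|b^h|\,d\mu\ge-\tfrac12\int f\Delta\mu-Ch^{1/9}\ge I_\infty-Ch^{1/9}.
\end{equation}

For an upper bound, let $R_0=(\frac{\kappa}{2C_0}\log\frac1h)^{1/\beta}$. Take a smooth cut-off $\chi_0$ with uniformly bounded derivatives, equal to $1$ on $B_{R_0/2}$ and supported in $B_{R_0}$. Let $m_0$ be the minimizer of Lemma \ref{lem:flow} for $f=-\frac12\Delta(\chi_0\mu)$. The constants $K,k$ there can be chosen independently of $h$. The field $j=m_0-\frac12\nabla(\chi_0\mu)$ is divergence-free, supported in $B_{R_0}$ and bounded by $CR_0$. As $\mu\ge ch^{\kappa/2}$ on $B_{R_0}$, Lemma \ref{lem:build} applies to $j$ for small $h$. The corresponding drift is
\[
b=b_2+j/\mu=(m_0+m_1)/\mu,\qquad m_1=\tfrac12\nabla((1-\chi_0)\mu).
\]
For a small fixed $\theta>0$ we have $\int|m_1|\le Ch^\theta$. Since $\mu b_\infty-m_1$ competes with $m_0$, it follows that $\int|b|\,d\mu\le I_\infty+Ch^\theta$. After decreasing $\theta$, H\"older's inequality, \eqref{eq:L2} and the upper bound on $U$ give $\int|m_0|^{1+\theta}\mu^{-\theta}dx\le C$. Hence $\int|b|^{1+\theta}d\mu\le C$. Lemmas \ref{lem:build} and \ref{lem:psi}(c) yield
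\[
\rho_h\le h\Psi'(h)(I_\infty+Ch^\theta)+Ch\omega(h)+h^{1+\kappa}\le h\Psi'(h)I_\infty+Ch\omega(h),
\]
because $\Psi'(h)\to0$ and $\omega(h)=h^{o(1)}$. Together with Lemma \ref{lem:psi}(a), this gives
\begin{equation}\label{eq:sandwich}
\Psi'(h)\int|b^h|\,d\mu+\omega(h)\int\Phi_h(|b^h|)\,d\mu\le\frac{\rho_h}h\le\Psi'(h)I_\infty+C\omega(h).
\end{equation}

Insert \eqref{eq:lower} into \eqref{eq:sandwich}. The leading terms cancel, and we obtain $\int\Phi_h(|b^h|)\,d\mu\le C$. By \eqref{eq:super},
\[
\limsup_{h\to0}\int_{|b^h|\ge2N}|b^h|\,d\mu\le\frac C{\log N}.
\]
Each $b^h$ is bounded, so the sequence is uniformly integrable, hence relatively weakly compact in $L^1(\mu)$. Next use $\Phi_h\ge-C$ and $\omega=o(\Psi')$ in \eqref{eq:sandwich}. With \eqref{eq:lower}, this gives $\int|b^h|\,d\mu\to I_\infty$ and $\rho_h/(h\Psi'(h))\to I_\infty$. Every weak limit point therefore minimizes \eqref{eq:Ip} and equals $b_\infty$. Finally $\Psi(h)\sim h\Psi'(h)$, since $\Phi_h(1)$ is bounded. This proves Theorem \ref{thm:main}. \qed

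\subsubsection{Proof of Lemma \ref{lem:psi}}\label{s:l1}

(a) This is the Neyman-Pearson argument. Fix $x$, put $v=h|b^h(x)|$, and rotate so that $\E[Z_1r(x,Z)]=v$. Then $v\le v_*$, with equality only if $r(x,Z)=\1_{\{Z_1>0\}}$ a.s. If $0<v<v_*$, take expectations in
\[
(Z_1-a(v))\bigl(\1_{\{Z_1>a(v)\}}-r(x,Z)\bigr)\ge0 .
\]
This gives $\E r(x,Z)\ge\Psi(v)$, which is also true for $v=0$ and $v=v_*$. Now integrate in $x$.

(b) The formula for $\Psi'$ follows from $dT(a)=a\,d\PP(Z_1>a)$. In particular $\Psi$ is convex, so $\Psi(v)\le Cv$. If $p<\infty$, scaling gives $\PP(Z_1>a)\sim ca^{-p}$ and $T(a)\sim\frac{cp}{p-1}a^{1-p}$. The remaining claims follow by inversion.

(c) In the Gumbel domain with infinite endpoint, all moments are finite, $\ell(a)=o(a)$, and $T(a)\sim a\,\PP(Z_1>a)$; see \cite[Chapter 1]{dHF06}. So $T(a+t\ell(a))/T(a)\to e^{-t}$. By monotonicity, $(a(v)-a(tv))/\ell(a(v))\to\log t$ as $v\to0$, for each $t>0$. Hence
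\[
\Psi'(tv)-\Psi'(v)=(\log t+o(1))\frac{\ell(a(v))}{a(v)^2}.
\]
It follows that $\omega=o(\Psi')$ and that
\[
\varphi_h(t):=\frac{\Psi'(ht)-\Psi'(h)}{\omega(h)}\longrightarrow\log_2t .
\]
Then $\omega(th)/\omega(h)=\varphi_h(2t)-\varphi_h(t)\to1$. So the continuous function $\omega$ is slowly varying, and $\omega(h)=h^{o(1)}$.

Given $\theta$, choose $v_0$ so that $2^{-\theta}\le\omega(2v)/\omega(v)\le2^\theta$ for $v\le v_0$. Summing over dyadic scales gives $|\varphi_h(t)|\le C_\theta\max(t^\theta,t^{-\theta})$ for $h,ht\le v_0$. We have $\Phi_h(t)=\int_0^t\varphi_h$, where $\varphi_h$ is increasing and vanishes at $1$. This proves the upper bound on $\Phi_h$. Taking $\theta=\frac12$, it also gives $\Phi_h\ge\Phi_h(1)\ge-C$. For $t\ge2N$ we have $\Phi_h(t)\ge-C+\frac t2\varphi_h(N)$, and \eqref{eq:super} follows. \qed

\subsubsection{Proof of Lemma \ref{lem:constraint}}

H\"older's inequality gives $\E[r|Z|^2]\le C\rho(r)^{\alpha/(2+\alpha)}\le Ch^{\alpha/3}$. Put $K=\|\nabla^2f\|_\infty+\|\nabla^3f\|_\infty$. By Taylor's formula and $\E ZZ^{\mathsf T}=I$,
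\[
\E[r\,Df]=-h^2\int b^h\cdot\nabla f\,d\mu+O(Kh^{2+\alpha/3}),\qquad
\E[Df]=\frac{h^2}2\int\Delta f\,d\mu+O(Kh^{2+\alpha}).
\]
The two left-hand sides agree by \eqref{eq:exact}. \qed

\subsubsection{Proof of Lemma \ref{lem:build}}

For an integrable function $F(x,z)$, write $\langle F,f\rangle=\iint F\,Df\,dx\,dz$. Write $F\equiv G$ if $\langle F,f\rangle=\langle G,f\rangle$ for all $f\in C_c^\infty$. By \eqref{eq:exact}, any $F$ with $0\le F\le\mu q$ and $F\equiv\mu q$ defines an exact rule $r=F/(\mu q)$, whose rejection rate is $\iint F$.

The reversal $G^\dagger(x,z)=G(x+hz,-z)$ satisfies $G^\dagger\equiv-G$, and it exchanges the positive and negative parts of $G-G^\dagger$. Therefore
\begin{equation}\label{eq:rev}
G\equiv(G-G^\dagger)_+ .
\end{equation}
We build $F$ as a sum of three nonnegative terms. Set
\[
\Lambda=h^{-\gamma-5\kappa},\qquad\delta=h^{6\kappa},\qquad\lambda=h^{-\gamma(1-2\kappa)},
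\]
so that $h\Lambda=h^{25\kappa}\le\delta$ and $1\le\lambda\le\Lambda$. For finite $p$ we have $\E[|Z|^k;|Z|>\Lambda]\le C\Lambda^{k-p}$ for $k=0,1,2$, and $\gamma p=1+\gamma$. For $p=\infty$ all moments are finite. In both cases,
\begin{equation}\label{eq:tails}
\begin{gathered}
\PP(|Z|>\Lambda)\le Ch^{1+\gamma+5\kappa},\qquad\E[|Z|;|Z|>\Lambda]\le Ch^{1+5\kappa},\\
\E[|Z|^2;|Z|>\Lambda]\le Ch^{5\kappa}.
\end{gathered}
\end{equation}
Let $\tilde q=q\1_{B_\Lambda}$ and $\tilde\mu=\chi\mu$. Here $0\le\chi\le1$ is smooth with uniformly bounded derivatives, equals $1$ on $B_R$, and is supported in $B_{R+1}$. In this proof, $\lesssim$ and $\tilde O$ hide a factor $C(\log\frac1h)^C$ that does not depend on $j$. By Assumption \ref{a:U}, on $B_{R+4}$ we have
\[
|\nabla\mu|+|\nabla\tilde\mu|+|\nabla^2\tilde\mu|\lesssim\mu,\qquad|\mu(x)/\mu(y)-1|\lesssim|x-y|\quad\text{if }|x-y|\le2\delta .
\]
Moreover, $\mu(B_R^c)$ is smaller than any power of $h$.

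\medskip\noindent\emph{Step 1: the main term.}
Put $m=\frac12\nabla\tilde\mu+j$ and $b=m/\mu$. Then $|b|\le2h^{-\kappa}$, and $b=b_2+j/\mu$ on $B_R$. Define the half-space
\[
S(y)=\{z:\ z\cdot b(y)<-|b(y)|\,a(h|b(y)|)\},
\]
with $S(y)=\emptyset$ if $b(y)=0$. By radial symmetry and Lemma \ref{lem:psi}(b),
\begin{equation}\label{eq:half}
\int_{S(y)}zq(z)\,dz=-hb(y),\qquad\int_{S(y)}q(z)\,dz=\Psi(h|b(y)|)\le Ch^{1+\gamma-2\kappa}.
\end{equation}
Let
\[
F_0(x,z)=(1-h^{5\kappa})\,\tilde q(z)\int\eta_\delta(x-y)\mu(y)\1_{S(y)}(z)\,dy .
\]
For small $h$ we have $F_0\le(1-\frac12h^{5\kappa})\mu q$. Also $F_0=0$ for $|z|\le\lambda$, because $a(2h^{1-\kappa})/\lambda\to\infty$. The mass of $F_0$ is at most $\int_{B_R}\Psi(h|b|)\,d\mu+\mu(B_R^c)$. The bound $|\nabla\eta_\delta|\le C\delta^{-d-1}$ and \eqref{eq:half} give, for $0\le t\le1$,
\begin{equation}\label{eq:shift}
\int|F_0(x-thz,z)-F_0(x,z)|\,dz\le C\frac{h\Lambda}\delta h^{1+\gamma-2\kappa}\mu(x)=Ch^{1+\gamma+17\kappa}\mu(x).
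\end{equation}
By \eqref{eq:tails}, \eqref{eq:half} and $|m|\le2h^{-\kappa}\mu$,
\begin{equation}\label{eq:mean}
\int zF_0(x,z)\,dz=-h\bigl(\tfrac12\nabla\tilde\mu+\eta_\delta*j\bigr)(x)+\tilde O(h^{1+4\kappa})\mu(x).
\end{equation}

\medskip\noindent\emph{Step 2: distant points and long jumps.}
Let $G_1=\mu q-\tilde\mu\tilde q\ge0$ and $F_1=(G_1-G_1^\dagger)_+$. Then $F_1\le G_1\le\mu q$, so $\iint F_1\le Ch^{1+\gamma+5\kappa}$ by \eqref{eq:tails}. On $B_{R+3}\times B_\Lambda$, the mean value theorem gives $F_1\lesssim h^{25\kappa}\mu q$.

\medskip\noindent\emph{Step 3: the exact correction.}
It remains to account for $H=\tilde\mu\tilde q-F_0$. We have $\langle H,f\rangle=\int w\cdot\nabla f$, where
\[
w(x)=h\int_0^1\!\!\int zH(x-thz,z)\,dz\,dt,\qquad\dv w(x)=\int\bigl[H(x,z)-H(x-hz,z)\bigr]dz .
\]
By Taylor's formula and \eqref{eq:tails}, the term $\tilde\mu\tilde q$ contributes $-\frac{h^2}2\nabla\tilde\mu+\tilde O(h^{2+5\kappa})\mu$ to $w$, and $\tilde O(h^2)\mu$ to $\dv w$. By \eqref{eq:shift} and \eqref{eq:mean}, the term $-F_0$ contributes $h^2(\frac12\nabla\tilde\mu+\eta_\delta*j)+\tilde O(h^{2+4\kappa})\mu$ to $w$, and $O(h^{1+\gamma+17\kappa})\mu$ to $\dv w$.

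The field $\eta_\delta*j$ is divergence-free. So $w_0=w-h^2\eta_\delta*j$, which is $C^1$ and supported in $B_{R+2}$, satisfies
\[
\langle H,f\rangle=\int w_0\cdot\nabla f,\qquad|w_0|\lesssim h^{2+4\kappa}\mu,\qquad|\dv w_0|\lesssim h^{1+\gamma+17\kappa}\mu .
\]
Define
\[
G_2(x,z)=\dv w_0(x)\,\eta_\lambda(z)-h^{-1}w_0(x)\cdot\nabla\eta_\lambda(z).
\]
With $\bar f(x)=\int f(x+hz)\eta_\lambda(z)\,dz$, integration by parts gives
\[
\langle G_2,f\rangle=\int(\bar f-f)\dv w_0+\int w_0\cdot\nabla\bar f=\int w_0\cdot\nabla f .
\]
Thus $G_2\equiv H$. The function $F_2=(G_2-G_2^\dagger)_+$ is supported in $B_{R+3}\times B_\lambda$. Since $\lambda^{-1}\le h^{\gamma-2\kappa}$, it satisfies $F_2\lesssim h^{1+\gamma+2\kappa}\lambda^{-d}\mu$, and so $\iint F_2\lesssim h^{1+\gamma+2\kappa}$.

On $B_\lambda$ we have $q\ge ch^{1+\gamma}\lambda^{-d}$. For finite $p$ this follows from $q\ge c\lambda^{-d-p}$ there, and for $p=\infty$ from $\lambda=1$. Hence $F_2\lesssim h^{2\kappa}\mu q$.

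\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:rev}, the sum $F=F_0+F_1+F_2$ satisfies $F\equiv F_0+G_1+H=\mu q$. Outside $B_{R+3}\times B_\Lambda$ we have $F=F_1\le\mu q$. Inside this set, $F=F_0+F_1\le\mu q$ if $|z|>\lambda$, and $F=F_1+F_2\le\mu q$ if $|z|\le\lambda$, provided $h$ is small. So $F$ defines an exact rule. Adding the three masses proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{lem:process}}\label{s:l4}

Let $X^h$ be the rescaled process, with generator
\[
L_hf(x)=h^{-2}\E[(1-r(x,Z))Df(x,Z)].
\]
Assume first that it starts from $\mu$. For bounded $f$, invariance gives
\[
\mathcal E_h(f):=-\int fL_hf\,d\mu=\frac1{2h^2}\E[(1-r)(Df)^2].
\]

\noindent\emph{Step 1: compactness.}
Suppose that $\|f_h\|_\infty$ and $\mathcal E_h(f_h)$ are bounded. Then
\[
\E|Df_h|\le h\sqrt{2\mathcal E_h(f_h)}+2\|f_h\|_\infty\,\rho(r)\le Ch .
\]
Since $\eta+|\nabla\eta|\le Cq$, the function $\bar f_h=f_h*\eta_h$ satisfies $\int|\bar f_h-f_h|\,d\mu\le Ch$ and $\int|\nabla\bar f_h|\,d\mu\le C$. By Rellich's theorem $(f_h)$ is relatively compact in $L^1_{\rm loc}$. Being uniformly bounded, it is relatively compact in $L^2(\mu)$.

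\medskip\noindent\emph{Step 2: averaging.}
We claim that if $g_h\to0$ weakly in $L^1(\mu)$, then for each $t$,
\begin{equation}\label{eq:avg}
\E\Bigl|\int_0^tg_h(X^h(s))\,ds\Bigr|\to0 .
\end{equation}
Suppose first that the $g_h$ are uniformly bounded. Then so are $f_h=(1-L_h)^{-1}g_h$, and
\[
\|f_h\|_{L^2(\mu)}^2+\mathcal E_h(f_h)=\int f_hg_h\,d\mu .
\]
The right-hand side is bounded, so Step 1 applies and shows that it tends to $0$. By Dynkin's formula, the integral in \eqref{eq:avg} equals
\[
\int_0^tf_h(X^h(s))\,ds-f_h(X^h(t))+f_h(X^h(0))
\]
plus a centred martingale of variance $2t\mathcal E_h(f_h)$. By stationarity, every term tends to $0$ in $L^2$.

In general, $(g_h)$ is uniformly integrable by the Dunford-Pettis theorem. Put $g_h^N=g_h\1_{\{|g_h|\le N\}}$ and $\tau_N=\sup_h\|g_h-g_h^N\|_{L^1(\mu)}$, so that $\tau_N\to0$. Every subsequence has a further subsequence along which $g_h^N$ converges weakly to some $g^N$, and $\|g^N\|_{L^1(\mu)}\le\tau_N$. Applying the bounded case to $g_h^N-g^N$ shows that the upper limit in \eqref{eq:avg} is at most $2t\tau_N$. The claim follows.

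\medskip\noindent\emph{Step 3: the limit.}
Let $W^h(t)$ be the sum of all increments proposed up to time $t$. Then
\[
X^h(t)=X^h(0)+W^h(t)+\int_0^tb^h(X^h(s))\,ds-N^h(t),
\]
where $N^h$ is the compensated sum of the rejected increments. By Donsker's theorem, $W^h$ converges to a standard Brownian motion. By Lemma \ref{lem:constraint}, $\E|N^h(t)|^2=t\,\E[r|Z|^2]\to0$, so $N^h$ vanishes in the limit by Doob's inequality. For any $K$, the integral term is a $K$-Lipschitz path plus a path of expected variation $t\int_{|b^h|>K}|b^h|\,d\mu$ on $[0,t]$. By uniform integrability, $(X^h,W^h)$ is tight and its limit points are continuous.

Let $(X,W)$ be a limit point. Each $X(t)$ has law $\mu$, and the increments of $W$ after time $t$ are independent of the path of $(X,W)$ up to time $t$. By \eqref{eq:avg}, we may replace $b^h$ by $b$ in the integral term. Approximating $b$ in $L^1(\mu)$ by bounded continuous fields, and using stationarity, we get
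\[
X(t)=X(0)+\int_0^tb(X(s))\,ds+W(t).
\]
The paths are continuous and $\int_{B_n}|b|^2d\mu<\infty$ for all $n$, so $\int_0^t|b(X(s))|^2ds<\infty$ a.s. Two weak solutions with this property and the same initial law have the same law \cite[Proposition 5.3.10]{KS91}. Hence the whole sequence converges.

Finally, an initial law $g\mu$ multiplies the stationary path measure by $g(X^h(0))$. Approximating $g$ in $L^1(\mu)$ by bounded continuous functions extends the convergence to this case. \qed

\subsection{Proof of Theorem \ref{thm:rigid}}

Let $U$ be radial, say about $0$. By uniqueness, the divergence-free field $\mu(b_p-b_2)$ is equivariant under $O(d)$, so it has the form $k(|x|)x/|x|$. Testing against radial functions gives $k=0$.

Now let the critical points of $U$ be isolated. Suppose that $b_p=b_{p_1}=:b$ with $2\le p<p_1\le\infty$. We show that $U$ is radial.

Write $b=|\xi|^{p-2}\xi$, where $\xi=\nabla u$ is continuous; for $p=2$, take $u=-U/2$. On the open set $O=\{\xi\ne0\}$, equation \eqref{eq:plap} is locally uniformly elliptic, so difference quotients give $\xi\in W^{1,2}_{\rm loc}(O)$. Proposition \ref{prop:bp} for $p_1$ shows that $|\xi|^\vartheta\xi$ is also a gradient on $O$, where $\vartheta=\frac{p-1}{p_1-1}-1\ne0$. Taking the curl gives
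\begin{equation}\label{eq:wedge}
\nabla|\xi|\wedge\xi=0\qquad\text{a.e.\ on }O .
\end{equation}
So $k(|\xi|)\xi$ is curl-free on $\R^d$ for every smooth $k$ that vanishes near $0$. Passing to a locally uniform limit, $b$ is curl-free. Thus $b-b_2=\nabla\psi$ with $\psi\in C^1$, $\nabla\psi\in L^1(\mu)$ and $\dv(\mu\nabla\psi)=0$. Test this equation against $\chi(x/n)\arctan\psi(x)$, where $\chi$ is a cut-off, and let $n\to\infty$. We obtain $\int|\nabla\psi|^2(1+\psi^2)^{-1}d\mu=0$, so $b=b_2$.

It follows that $O=\{\nabla U\ne0\}$. By \eqref{eq:wedge}, $\nabla|\nabla U|$ is parallel to $e=\nabla U/|\nabla U|$ on $O$. Therefore
\[
(e\cdot\nabla)e=|\nabla U|^{-1}(I-ee^{\mathsf T})\nabla|\nabla U|=0,
\]
and the gradient lines of $U$ in $O$ are straight.

Place the origin at a global minimum of $U$. It is an isolated critical point, so all descending gradient lines that start nearby converge to it. They are thus radial segments, and $U$ is radial near $0$. Suppose that the largest ball about $0$ on which $U$ is radial has finite radius. On its boundary $\nabla U=kx/|x|$ for a constant $k$, and $k\ne0$ because critical points are isolated. The gradient lines through this sphere are radial and fill a shell around it. So $U$ is radial on a larger ball, a contradiction. Hence $U$ is radial.

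Finally, suppose that the stationary solution of \eqref{eq:sde} is reversible. Then the form $\int f(\frac12\Delta g+b_p\cdot\nabla g)\,d\mu$ is symmetric in $f,g\in C_c^\infty$. Its antisymmetric part is $\int f(b_p-b_2)\cdot\nabla g\,d\mu$, so $b_p=b_2$. \qed

\subsection{Proof of Theorem \ref{thm:fast}}

We build a target in which a ring of density of order $\zeta$ encloses a fixed amount of mass, while $b_\infty$ points to the origin everywhere. We use the coordinates $x=e^s(\cos\theta,\sin\theta)$.

\medskip\noindent\emph{The targets.}
Choose $\varphi\in C_c^\infty((0,1)\times(1,2))$ with $0\le\varphi\le1$, such that $S=\{\varphi=1\}$ is a closed annulus in the $(s,\theta)$-plane. Let $\phi_1(s,\theta)=-\int_{s-1}^s\varphi(t,\theta)\,dt$, which is supported in $[0,2]\times[1,2]$. Fix $K>\|\partial_\theta\phi_1\|_\infty$. Choose $\phi_0\in C_c^\infty(\R\times(0,2\pi))$ that equals $K\theta$ on $[0,2]\times[1,2]$ and has $|\partial_s\phi_0|\le\frac12$. Then $\phi=\phi_0+\phi_1$ satisfies $\partial_s\phi\ge-1$, with equality exactly on $S$, and $\partial_\theta\phi\ne0$ on $S$. Translate $\phi$ and $S$ in $s$ so that $\phi$ is supported in $\{s>1\}$.

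For a large $N$, to be fixed independently of $\zeta$, put
\[
V=s+(1-\zeta)\phi,\qquad\mu_\zeta=k_\zeta\,V_s\exp(-Ne^{2V}),
\]
where subscripts on $V$ denote derivatives and $k_\zeta$ normalizes. We have $\zeta\le V_s\le C$, and $V_s=\zeta$ on $S$. By compactness, $V_s^2+V_\theta^2\ge c$ uniformly in $\zeta\in[0,1]$. Off the support of $\phi$ we have $\mu_\zeta=k_\zeta e^{-N|x|^2}$. So $\mu_\zeta$ is smooth and positive and satisfies Assumption \ref{a:U}, and $k_\zeta$ is bounded above and below uniformly in $\zeta$.

\medskip\noindent\emph{The Langevin diffusion.}
Take a smooth $f$ that equals $1$ on the hole of $S$ and $0$ on the exterior of $S$. Then $\int|\nabla f|^2d\mu_\zeta\le C\zeta$. The hole and the exterior both have mass bounded below, because $\partial_s\phi>-1$ on them. Hence the spectral gap is at most $C\zeta$.

\medskip\noindent\emph{The optimal drift.}
Let $G=\Gamma(V)$, where $\Gamma'(v)=-k_\zeta\exp(-Ne^{2v})$. Then $\mu_\zeta=-x\cdot\nabla G$. In the plane, $\Delta(x\cdot\nabla G)=\dv(x\Delta G)$. So $m=-\frac12x\Delta G$ satisfies $\dv m=\frac12\Delta\mu_\zeta$ away from $0$. Using $\Delta=e^{-2s}(\partial_s^2+\partial_\theta^2)$, we find $m=-\mu_\zeta A(x)x$, where
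\[
A=\frac{Ne^{2(V-s)}(V_s^2+V_\theta^2)-\frac12e^{-2s}(V_{ss}+V_{\theta\theta})}{V_s}.
\]
Off the support of $\phi$ we have $A=N$. Thus $m$ is smooth and integrable, and the equation also holds at $0$. There is $c_3>0$, independent of $N$ and $\zeta$, such that $A\ge c_3N$ for all large $N$. So $m=|m|\nabla u$ with $u(x)=-|x|$, and Lemma \ref{lem:flow} gives
\[
b_\infty(x)=-A(x)x .
\]

\medskip\noindent\emph{The rate of convergence.}
The generator of \eqref{eq:sde} maps $\mathcal V(x)=|x|^2$ to $2-2A\mathcal V\le2-2c_3N\mathcal V$. Fix $N$ so large that $P_1\mathcal V\le\frac12\mathcal V+\frac18$. On $B_2$ the drift is $-Nx$. So, for $x\in B_1$, the measure $P_1(x,\cdot)$ dominates the kernel of an Ornstein-Uhlenbeck process killed on leaving $B_2$. That kernel does not depend on $\zeta$, and its density is bounded below on $B_1\times B_1$.

We use Harris' theorem in the form of \cite{HM11}. Suppose that $P\mathcal V\le\vartheta\mathcal V+K'$ with $\vartheta<1$, and that $P$ is uniformly minorized on $\{\mathcal V\le L\}$ for some $L>2K'/(1-\vartheta)$. Then $P$ contracts geometrically in the $(1+\mathcal V)$-weighted total variation norm, with constants depending only on $\vartheta$, $K'$, $L$ and the minorization constant. Here this applies to $P_1$ with $L=1$, uniformly in $\zeta$. The law $\mu_\zeta$ is invariant by Theorem \ref{thm:main}, and its second moment is uniformly bounded. This proves the estimate at integer times. It extends to all $t$ because the total variation distance to $\mu_\zeta$ is non-increasing. \qed

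\end{document}
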